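\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\dk}{\operatorname{div}_k}
\newcommand{\RN}{\mathbb R^N}
\newcommand{\EE}{\mathbb E}

\title{The Stein phenomenon for Dunkl processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Dunkl process $(X_t)_{t\ge0}$ on $\RN$ with start in $x$ and regular drift $\lambda$ obeys the same central limit
theorem as a Brownian motion with drift. This suggests estimating $\lambda$ by $(X_t-x)/t$. We study the optimality of
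this estimator under quadratic loss for all root systems and all multiplicities $k\ge0$. Let $W$ be generated by the
reflections with positive multiplicity, and let $Q=I_N+\sum_{\alpha\in R_+}k(\alpha)\alpha\alpha^T$, where
$\|\alpha\|^2=2$.

The estimator is admissible if and only if $W$ fixes $x$ and $\tr Q\le2$. For $x=0$, its whole mean squared error matrix
can be reduced if and only if $Q$ has an eigenvalue larger than $2$. In type $A_{N-1}$ this means $k>1/N$, and then one
estimator is strictly better in every single coordinate, which is impossible for Brownian motion. The minimax risk over
$\|\lambda\|\le L$ is asymptotic to $(\tr Q+2L\diam(Wx))/t$ as $L\to\infty$. For $x=0$ we also extend Brown's
recurrence criterion to the $W$-invariant priors whose Bayes estimators stay at a bounded distance from $X_t/t$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how well the drift of a Dunkl process can be recovered from its path up to a fixed time.
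Dunkl processes with drift were introduced by Voit \cite{V1}. By his central limit theorem (CLT) \cite{V2}, the mean
velocity of such a process with regular drift is asymptotically as accurate as that of a Brownian motion, whatever the
root system, the multiplicity and the starting point are. We show that all three matter for the mean squared error, and
we find the exact conditions under which the mean velocity can be improved.

We begin with some notation; see \cite{R2, RV} for the background. Let $R\subset\RN$ be a root system, which need not
span $\RN$, with positive subsystem $R_+$ and multiplicity $k\ge0$. Without loss of generality, $R$ is reduced and
$\|\alpha\|^2=2$ for $\alpha\in R$, so that $\sigma_\alpha y=y-\langle\alpha,y\rangle\alpha$. Roots of multiplicity $0$
have no influence on the processes, and we discard them. Thus \emph{from now on $k>0$ on $R$}, and $R=\emptyset$ is the
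Brownian case. Let $W$ be the group generated by the $\sigma_\alpha$, and $C$ the closed Weyl chamber of $R_+$.
A vector is regular if it is orthogonal to no root. We put
$$w_k(y):=\prod_{\alpha\in R_+}|\langle\alpha,y\rangle|^{2k(\alpha)},\qquad \gamma:=\sum_{\alpha\in R_+}k(\alpha),$$
and
\begin{equation}\label{def-Q}
Q:=I_N+\sum_{\alpha\in R_+}k(\alpha)\,\alpha\alpha^T,\qquad n:=\tr Q=N+2\gamma .
\end{equation}
The matrix $Q$ commutes with $W$, and $Qx=x$ holds precisely when $W$ fixes $x$. The Dunkl operators are
$$T_\xi f(y)=\partial_\xi f(y)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle
\frac{f(y)-f(\sigma_\alpha y)}{\langle\alpha,y\rangle}\qquad(\xi\in\RN).$$
In particular, $T_\xi\langle\eta,.\rangle=\langle\xi,Q\eta\rangle$. For vector fields $b$ we write
$Tb:=(T_{e_i}b_j)_{i,j}$ and $\dk b:=\tr Tb$. We use the following facts on these operators and the Dunkl kernel $E_k$.
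\begin{enumerate}
\item[\rm(1)] $T_\xi E_k(x,.)=\langle\xi,x\rangle E_k(x,.)$ and $E_k(x,0)=1$, and this determines $E_k$.
\item[\rm(2)] $E_k(x,y)=E_k(y,x)=E_k(gx,gy)$ and $E_k(sx,y)=E_k(x,sy)$ for $g\in W$, $s\in\mathbb R$.
\item[\rm(3)] The $T_\xi$ are skew-symmetric with respect to $w_k(y)\,dy$. They satisfy the product rule if one of the
two factors is $W$-invariant.
\item[\rm(4)] By R\"osler \cite{R1}, $E_k(x,y)=\int e^{\langle z,y\rangle}d\mu_x(z)$ with a probability measure $\mu_x$
on the convex hull of the orbit $Wx$.
\end{enumerate}
Evaluating (1) at $y=0$, we see that $\mu_x$ has the mean $Q^{-1}x$. Hence, by Jensen's inequality,
\begin{equation}\label{jensen}
E_k(x,y)\ge e^{\langle Q^{-1}x,y\rangle}\qquad(x,y\in\RN).
\end{equation}

The Dunkl process $(X_t)_{t\ge0}$ with drift $\lambda\in\RN$ of \cite{V1,V2} is the Feller process with the transition
probabilities
\begin{equation}\label{transition}
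K_t^\lambda(x,dy)=\frac{c_k\,e^{-t\|\lambda\|^2/2}}{t^{n/2}}\,e^{-(\|x\|^2+\|y\|^2)/(2t)}\,
\frac{E_k(x,y/t)\,E_k(y,\lambda)}{E_k(x,\lambda)}\,w_k(y)\,dy ,
\end{equation}
where $c_k>0$ is a normalization. We regard $R$, $k$, $t>0$ and $X_0=x$ as known, and $\lambda$ as unknown.
By \eqref{transition}, the law of $(X_s)_{s\le t}$ has the density
$e^{-t\|\lambda\|^2/2}E_k(X_t,\lambda)/E_k(x,\lambda)$ with respect to its law without drift. So $X_t$ is sufficient,
and by the Rao--Blackwell theorem nothing is lost if we only use functions of $X_t$.

\begin{definition}
An estimator is a Borel map $\delta:\RN\to\RN$. Its risk is
$\rho(\lambda,\delta):=\EE_\lambda\|\delta(X_t)-\lambda\|^2$. If the risk is finite, it is the trace of the error matrix
$$\Sigma(\lambda,\delta):=\EE_\lambda\bigl[(\delta(X_t)-\lambda)(\delta(X_t)-\lambda)^T\bigr].$$
We call $\delta$ admissible if there is no estimator $\delta'$ with $\rho(\lambda,\delta')\le\rho(\lambda,\delta)$ for
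all $\lambda$ and strict inequality for some $\lambda$. The mean velocity is the estimator $\delta_0(y):=(y-x)/t$.
\end{definition}

For regular $\lambda$, Theorem 1.3 of \cite{V2} states that $\sqrt t\,(\delta_0(X_t)-\lambda)$ tends in distribution to
$N(0,I_N)$. The second moments behave differently. We shall see that for all $x,\lambda$ and $t$,
\begin{equation}\label{moments}
\EE_\lambda\,\delta_0(X_t)=\lambda,\qquad
t\,\Sigma(\lambda,\delta_0)=I_N+\sum_{\alpha\in R_+}k(\alpha)
\frac{E_k(x,\sigma_\alpha\lambda)}{E_k(x,\lambda)}\,\alpha\alpha^T .
\end{equation}
For $x=0$ this reads $\Sigma(\lambda,\delta_0)=Q/t$. This special case is essentially known, as $X_t$ is then
distributed like a driftless Dunkl process with start in $t\lambda$; see \cite{RV, V1}.

For Brownian motion, Stein \cite{S1} discovered that $\delta_0$ is inadmissible precisely for $N\ge3$. There the gain
concerns only the sum of the coordinate errors: no single coordinate can be improved for all $\lambda$. Our first result
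shows that this limitation disappears for Dunkl processes at a sharp threshold. We write $\preceq$ for the usual order
of symmetric matrices.

\begin{theorem}\label{thm-matrix}
Let $x=0$. Let $q$ be the largest eigenvalue of $Q$, and $P$ the orthogonal projection onto its eigenspace.
\begin{enumerate}
\item[\rm(a)] If $q\le2$, then each estimator $\delta$ with finite risk and
$\Sigma(\lambda,\delta)\preceq\Sigma(\lambda,\delta_0)$ for all $\lambda\in\RN$ is equal to $\delta_0$ almost everywhere.
\item[\rm(b)] If $q>2$, then the estimator
$$\delta_1(y):=\frac yt-\frac{(q-2)\,Py}{t+\|Py\|^2}$$
satisfies, for all $\lambda\in\RN$,
$$\Sigma(\lambda,\delta_1)\preceq\Sigma(\lambda,\delta_0)-(q-2)^2\,
\EE_\lambda\Bigl[\frac1{t+\|PX_t\|^2}\Bigr]\cdot P.$$
\end{enumerate}
\end{theorem}

If $R$ is irreducible and spans $\RN$, then $P=I_N$ and $q=1+2\gamma/N$. For constant $k$ the condition $q>2$ then
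becomes $k>1/h$, with the Coxeter number $h$. For the root system $A_{N-1}$ on $\RN$ with $N\ge2$ we have $q=1+kN$, and
all diagonal entries of $P$ are $1-1/N$. Hence for $k>1/N$ the drift of each of the $N$ particles is estimated strictly
better by $\delta_1$ than by the mean velocity of that particle, for every $\lambda$.

For the ordinary risk, the trace of $Q$ takes the place of the largest eigenvalue. Here we can treat all starting points.

\begin{theorem}\label{thm-adm}
Let $x\in\RN$. The estimator $\delta_0$ is admissible if and only if $W$ fixes $x$ and $N+2\gamma\le2$.
\end{theorem}

Apart from Brownian motions in dimension at most $2$, the only admissible case is therefore $N=1$, $k\le1/2$, $x=0$.
In all other cases the proof provides an explicit better estimator.

The starting point has an even stronger effect on the minimax risks
$$\rho^*_t(x,L):=\inf_\delta\,\sup_{\|\lambda\|\le L}\rho(\lambda,\delta)\qquad(L>0).$$

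\begin{theorem}\label{thm-minimax}
For all $x\in\RN$ and $t,L>0$,
$$\rho_t^*(x,L)\le\sup_{\|\lambda\|\le L}\rho(\lambda,\delta_0)\le\frac{N+2\gamma+2L\diam(Wx)}{t}.$$
For fixed $x,t$ and $L\to\infty$, the quotient of the first and the last term tends to $1$. In particular, if $W$ fixes
$x$, then $\delta_0$ is minimax on $\RN$ with risk $(N+2\gamma)/t$. For all other $x$, every estimator has unbounded
risk.
\end{theorem}

Thus the excess of the risk over the value $N/t$ suggested by the CLT is not a defect of $\delta_0$. If $W$ does not fix
$x$, then its leading term does not even depend on the size of $k>0$. In this case both the upper and the lower bound
come from the following property of the Dunkl kernel.

\begin{proposition}\label{prop-kernel}
For $x,\lambda\in\RN$ put
$$S(x,\lambda):=\sum_{\alpha\in R_+}k(\alpha)\frac{E_k(x,\sigma_\alpha\lambda)}{E_k(x,\lambda)},\qquad
\kappa(x,\lambda):=\max_{g\in W}\langle gx-x,\lambda\rangle .$$
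Then $S(x,\lambda)\le\gamma+\kappa(x,\lambda)$, and $S(x,L\lambda)/L\to\kappa(x,\lambda)$ for $L\to\infty$.
\end{proposition}

Our last result concerns other estimators than $\delta_0$. Let $x=0$ and, as a normalization, $t=1$. Then $X_1$ has the
density
$$p(y,\lambda):=c_k\,e^{-(\|y\|^2+\|\lambda\|^2)/2}E_k(y,\lambda)$$
with respect to $w_k(y)\,dy$.

\begin{definition}\label{def-prior}
An invariant prior is a $W$-invariant positive Borel measure $\pi\ne0$ on $\RN$, possibly infinite, such that
$m(y):=\int p(y,\lambda)\,d\pi(\lambda)$ is finite for all $y$. Its Bayes estimator is
$\delta_\pi(y):=m(y)^{-1}\int\lambda\,p(y,\lambda)\,d\pi(\lambda)$. Let $\mathcal J$ be the set of all $W$-invariant
Lipschitz functions $j:\RN\to[0,1]$ with compact support which are $1$ on the unit ball. We call $\pi$ recurrent if
\begin{equation}\label{capacity}
\inf_{j\in\mathcal J}\int_{\RN}\|\nabla j\|^2\,m\,w_k\,dy=0 .
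\end{equation}
\end{definition}

Condition \eqref{capacity} is the usual capacity criterion for the recurrence of the reflecting diffusion on $C$ with
generator $\frac12\Delta+\frac12\langle\nabla\log(mw_k),\nabla\rangle$. For $d\pi=w_k\,d\lambda$ we have $m=1$ and
$\delta_\pi=\delta_0$, and this diffusion is the Bessel process associated with $R$ and $k$.

\begin{theorem}\label{thm-brown}
Let $x=0$ and $t=1$. Let $\pi$ be an invariant prior with $\sup_y\|\delta_\pi(y)-y\|<\infty$. Then $\delta_\pi$ is
admissible if and only if $\pi$ is recurrent.
\end{theorem}

For $R=\emptyset$ this is the theorem of Brown \cite{Br}. For $N+2\gamma>2$ it leads to an estimator which is both
admissible and minimax; see Example \ref{example}.

We now comment on earlier work. Besides the laws of large numbers and CLTs in \cite{V1,V2}, freezing limits for Bessel
and Dunkl processes with drift are studied in \cite{RiV}. We are not aware of results on optimal estimation for these
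processes. Several of our tools are Dunkl versions of classical ones: Stein's identity \cite{S2}, the shrinkage
estimators of \cite{S1,JS}, the differential inequality for the bias of Hodges and Lehmann \cite{HL}, and the method of
Blyth \cite{Bl} as used in \cite{Br}. The lower bound in Theorem \ref{thm-minimax} is a change of measure in the spirit
of \cite{BL}. Improvements in the matrix order are known for Gaussian matrix means \cite{MS}, where, however, the loss
still sums over the entries of each column. The limit in Proposition \ref{prop-kernel} reflects that $Wx$ lies in the
support of $\mu_x$, which is due to Gallardo and Rejeb \cite{GR}. Theorem \ref{thm-matrix}(b) and the dependence on $x$
in Theorems \ref{thm-adm} and \ref{thm-minimax} have no counterpart for Brownian motion.

Theorem \ref{thm-matrix}(a) does not exclude that one prescribed coordinate can be improved at the expense of the
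others. We do not know the threshold for this in general.

The next section contains the proofs of Proposition \ref{prop-kernel}, of \eqref{moments}, and of the four theorems.

\section{Proofs of the main results}

We start with the Dunkl kernel.

\begin{proof}[Proof of Proposition \ref{prop-kernel}]
We evaluate property (1) at the point $\lambda$ with $\xi=\lambda$. Together with (4) this gives, first for regular
$\lambda$ and then by continuity for all $\lambda$,
\begin{equation}\label{S-formula}
S(x,\lambda)=\gamma+\frac1{E_k(x,\lambda)}\int\langle z-x,\lambda\rangle\,e^{\langle z,\lambda\rangle}\,d\mu_x(z).
\end{equation}
As $\mu_x$ lives on the convex hull of $Wx$, the inequality follows. Now let
$$H(\lambda):=\max_{z\in\operatorname{supp}\mu_x}\langle z,\lambda\rangle=\lim_{L\to\infty}\frac1L\log E_k(x,L\lambda).$$
By \eqref{S-formula}, $S(x,L\lambda)/L\to H(\lambda)-\langle x,\lambda\rangle$. Since $S\ge0$, we obtain
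$H(\lambda)\ge\langle x,\lambda\rangle$. Moreover, the inequality just proved and $k>0$ show that
$E_k(x,L\sigma_\alpha\lambda)/E_k(x,L\lambda)=O(L)$. Hence $H(\sigma_\alpha\lambda)\le H(\lambda)$ for all $\alpha$ and
$\lambda$, so that $H$ is $W$-invariant. It follows that $H(\lambda)\ge\max_g\langle gx,\lambda\rangle$. The reverse
inequality holds by (4).
\end{proof}

We next make two reductions. By \eqref{transition}, the law of $X_t/\sqrt t$ for the parameters $(x,\lambda)$ is the law
of $X_1$ for the parameters $(x/\sqrt t,\sqrt t\,\lambda)$. All assertions are compatible with this scaling. We thus
assume $t=1$ and write $Y:=X_1$. Furthermore, if $W$ fixes $x$, then
$E_k(x+y,\lambda)=e^{\langle x,\lambda\rangle}E_k(y,\lambda)$ by (1), and $w_k(x+y)=w_k(y)$. So $Y-x$ is distributed as
for the start in $0$, and in this case we may assume $x=0$.

The following lemma is the version of Stein's identity which we need.

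\begin{lemma}\label{lem-stein}
Let $x,\lambda,\xi\in\RN$, and let $f\in C^1(\RN)$ be such that $f$ and $\nabla f$ grow at most exponentially. Then
$\EE_\lambda[\langle\xi,Y-x-\lambda\rangle f(Y)]=\EE_\lambda[A_\xi f(Y)]$, where
\begin{align*}
A_\xi f(y):={}&\frac{T_\xi\bigl(f\cdot E_k(x,.)\bigr)(y)}{E_k(x,y)}-\langle\xi,x\rangle f(y)\\
={}&\partial_\xi f(y)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle\,
\frac{E_k(x,\sigma_\alpha y)}{E_k(x,y)}\cdot\frac{f(y)-f(\sigma_\alpha y)}{\langle\alpha,y\rangle}.
\end{align*}
For $x=0$ we have $A_\xi=T_\xi$.
\end{lemma}

\begin{proof}
The two expressions agree by (1). By (1) and the product rule,
\begin{equation}\label{Tp}
T_\xi\, p(.,\lambda)(y)=\langle\xi,\lambda-y\rangle\,p(y,\lambda).
\end{equation}
Put $F:=f\cdot E_k(x,.)$. By (4) and the mean value theorem, $F$ and $T_\xi F$ grow at most exponentially, while
$p(.,\lambda)$ has Gaussian decay. Thus (3) and a radial cut-off yield
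$$\int T_\xi F(y)\,p(y,\lambda)\,w_k(y)\,dy=\int\langle\xi,y-\lambda\rangle F(y)\,p(y,\lambda)\,w_k(y)\,dy .$$
The law of $Y$ is a constant multiple of $E_k(x,y)p(y,\lambda)w_k(y)\,dy$, so this is the claim.
\end{proof}

\begin{proof}[Proof of \eqref{moments}]
The choice $f=1$ gives the mean. For $f(y)=\langle\eta,y-x-\lambda\rangle$ we get
$$A_\xi f(y)=\langle\xi,\eta\rangle+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle\langle\alpha,\eta\rangle
\frac{E_k(\sigma_\alpha x,y)}{E_k(x,y)} .$$
As $K_1^\lambda(\sigma_\alpha x,.)$ is a probability measure, the last quotient has the expectation
$E_k(\sigma_\alpha x,\lambda)/E_k(x,\lambda)$. This and (2) give the error matrix.
\end{proof}

Lemma \ref{lem-stein} will be used to construct better estimators. To exclude their existence we need a formula for
arbitrary estimators, in which the Dunkl operators act on the drift variable.

\begin{lemma}\label{lem-bias}
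Let $x=0$, and let $\delta(y)=y+\psi(y)$ be an estimator with $\rho(0,\delta)<\infty$. Then the bias
$b(\lambda):=\EE_\lambda\psi(Y)$ is smooth on $\RN$. Whenever $\rho(\lambda,\delta)<\infty$, we have
\begin{equation}\label{bias-matrix}
\Sigma(\lambda,\delta)=Q+Tb(\lambda)+Tb(\lambda)^T+\EE_\lambda[\psi(Y)\psi(Y)^T].
\end{equation}
Moreover, for all radial $\chi\in C_c^\infty(\RN)$,
\begin{equation}\label{bias-int}
\int(\rho(\lambda,\delta)-n)\,\chi^2w_k\,d\lambda\ \ge\ \int\|\chi b-2\nabla\chi\|^2w_k\,d\lambda
-4\int\|\nabla\chi\|^2w_k\,d\lambda .
\end{equation}
\end{lemma}

\begin{proof}
By $\rho(0,\delta)<\infty$ and the Cauchy--Schwarz inequality,
$\int\|\psi(y)\|e^{c\|y\|-\|y\|^2/2}w_k(y)\,dy$ is finite for all $c$. By (4) we may therefore differentiate
$b(\lambda)=\int\psi(y)p(y,\lambda)w_k(y)\,dy$ under the integral. As $p$ is symmetric, \eqref{Tp} gives
$Tb(\lambda)=\EE_\lambda[(Y-\lambda)\psi(Y)^T]$. This and \eqref{moments} prove \eqref{bias-matrix}. Taking traces, we
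see that $\rho(\lambda,\delta)-n\ge2\dk b+\|b\|^2$ for all $\lambda$. Finally, by (3),
$\int\chi^2\,\dk b\;w_k\,d\lambda=-2\int\chi\langle b,\nabla\chi\rangle w_k\,d\lambda$, and \eqref{bias-int} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-matrix}]
We first prove (b). Let $a:=q-2$ and $\psi(y):=-aPy/(1+\|Py\|^2)$. The denominator is $W$-invariant, and $QP=qP$. Hence
$$T\psi(y)=-\frac{aqP}{1+\|Py\|^2}+\frac{2a\,Py(Py)^T}{(1+\|Py\|^2)^2}.$$
By Lemma \ref{lem-stein},
$$\Sigma(\lambda,\delta_1)-Q=\EE_\lambda\bigl[T\psi+(T\psi)^T+\psi\psi^T\bigr]
=\EE_\lambda\Bigl[-\frac{2aqP}{1+\|PY\|^2}+\frac{(4a+a^2)\,PY(PY)^T}{(1+\|PY\|^2)^2}\Bigr].$$
Since $Py(Py)^T\preceq(1+\|Py\|^2)P$ and $2aq-4a-a^2=a^2$, part (b) follows.

We turn to (a). Let $q\le2$ and $\Sigma(\lambda,\delta)\preceq Q$ for all $\lambda$. For $g\in W$ the estimator
$\delta^g(y):=g^{-1}\delta(gy)$ has the error matrix $g^{-1}\Sigma(g\lambda,\delta)g\preceq Q$. By convexity, the error
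matrix of the mean $\bar\delta$ of the $\delta^g$ is also bounded by $Q$. Moreover,
$$n\ge\frac1{|W|}\sum_{g\in W}\rho(\lambda,\delta^g)
=\rho(\lambda,\bar\delta)+\frac1{|W|}\sum_{g\in W}\EE_\lambda\|\delta^g(Y)-\bar\delta(Y)\|^2 .$$
Thus $\bar\delta=\delta_0$ a.e.\ implies $\delta=\delta_0$ a.e., and we may assume that $\delta(gy)=g\delta(y)$ for all
$g\in W$. The bias then satisfies $b(\lambda)-b(\sigma_\alpha\lambda)=\langle\alpha,b(\lambda)\rangle\alpha$. Therefore
\eqref{bias-matrix} shows that for regular $\lambda$ and all $\xi\in\RN$,
\begin{equation}\label{ineq-xi}
2\langle\xi,\partial_\xi b(\lambda)\rangle+2\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle^2\,
\frac{\langle\alpha,b(\lambda)\rangle}{\langle\alpha,\lambda\rangle}+\langle\xi,b(\lambda)\rangle^2\le0 .
\end{equation}

We now let the direction $\xi$ depend on $\lambda$, such that the denominators cancel. Let $V$ be an eigenspace of $Q$,
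with eigenvalue $\nu\in[1,2]$. As $V$ is $W$-invariant, each root lies in $V$ or in $V^\perp$. Take a unit vector
$\theta\in V$ and $z\in V^\perp$ such that $z+\theta$ is regular. Then $z+r\theta$ is regular for all real $r\ne0$. Put
$\phi(r):=\langle\theta,b(z+r\theta)\rangle$. For $\lambda=z+r\theta$ and $\xi=\theta$, the sum in \eqref{ineq-xi} is
equal to
$$\frac1r\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\theta\rangle\langle\alpha,b(\lambda)\rangle
=\frac{\langle(Q-I_N)\theta,b(\lambda)\rangle}{r}=\frac{(\nu-1)\phi(r)}{r}.$$
Hence the continuous function $\Phi(r):=|r|^{\nu-1}\phi(r)$ on $\mathbb R$ satisfies
$$\Phi'(r)\le-\tfrac12|r|^{1-\nu}\,\Phi(r)^2\qquad(r\ne0).$$
In particular, $\Phi$ is nonincreasing. If $\Phi$ takes a negative value, then for all large $r$ we have $1/\Phi<0$ and
$(1/\Phi)'\ge r^{1-\nu}/2$. This is impossible, because $\int_1^\infty r^{1-\nu}dr=\infty$. The same argument for
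$r\to-\infty$ excludes positive values. So $\phi=0$.

By continuity, $b(\lambda)$ is thus orthogonal to the $V$-component of $\lambda$ for all $\lambda$. Summing over the
eigenspaces, we get $\langle\lambda,b(\lambda)\rangle=0$, and hence $\langle b,\nabla\chi\rangle=0$ for radial $\chi$.
The right hand side of \eqref{bias-int} now equals $\int\chi^2\|b\|^2w_k\,d\lambda$, while the left hand side is
nonpositive. Therefore $b=0$, and \eqref{bias-matrix} gives $\EE_\lambda\|\psi(Y)\|^2\le0$. This means that
$\delta=\delta_0$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-adm}]
First let $x=0$ and $n\le2$, and assume that $\rho(\lambda,\delta)\le n$ for all $\lambda$. For $L\ge2$ choose radial
$\chi_L\in C_c^\infty(\RN)$ with
\begin{equation}\label{cutoff}
\chi_L(\lambda)=1\ \text{ for }\|\lambda\|\le L,\qquad \chi_L(\lambda)=0\ \text{ for }\|\lambda\|\ge L^2,\qquad
\|\nabla\chi_L(\lambda)\|\le\frac{2}{\|\lambda\|\log L}.
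\end{equation}
By \eqref{bias-int} and the triangle inequality,
$$\int\chi_L^2\|b\|^2w_k\,d\lambda\le16\int\|\nabla\chi_L\|^2w_k\,d\lambda
=O\Bigl(\frac1{(\log L)^2}\int_L^{L^2}r^{n-3}\,dr\Bigr),$$
which tends to $0$. Hence $b=0$, and $\delta=\delta_0$ a.e.\ by \eqref{bias-matrix}.

Next let $x=0$ and $n>2$. For $a:=n-2$ and $\psi(y):=-ay/(1+\|y\|^2)$ we have
$$2\dk\psi+\|\psi\|^2=-\frac{2an}{1+\|y\|^2}+\frac{(4a+a^2)\|y\|^2}{(1+\|y\|^2)^2}\le-\frac{a^2}{1+\|y\|^2}.$$
By Lemma \ref{lem-stein}, $\delta_0+\psi$ has a strictly smaller risk than $\delta_0$ for all $\lambda$.

Finally assume that $W$ does not fix $x$. Then $a:=\|Q^{-1}x\|<\|x\|$. Consider the $W$-invariant functions
$s(y):=\sqrt{1+\|y\|^2}$ and $u:=e^{-as}$. By \eqref{jensen}, $u(y)\le E_k(x,y)$. Moreover, $\|\nabla u\|\le au$, and
$$\dk\nabla u=a^2u\,\frac{\|y\|^2}{s^2}-au\Bigl(\frac ns-\frac{\|y\|^2}{s^3}\Bigr)\le a^2u .$$
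We define
$$\psi(y):=\epsilon\cdot\frac{\nabla u(y)+u(y)\,x}{E_k(x,y)}\qquad\text{with}\quad\epsilon:=\frac{\|x\|-a}{\|x\|+a}.$$
This vector field and its first derivatives are bounded. In the first expression for $A_\xi$ the terms
$\langle x,\nabla u\rangle$ cancel, and we obtain
$$\sum_{i=1}^NA_{e_i}\psi_i=\epsilon\cdot\frac{\dk\nabla u-\|x\|^2u}{E_k(x,.)}\le-(\|x\|-a)^2\frac{u}{E_k(x,.)} .$$
On the other hand, $\|\psi\|^2\le(\|x\|-a)^2u^2/E_k(x,.)^2\le(\|x\|-a)^2u/E_k(x,.)$. Lemma \ref{lem-stein} now shows
that for all $\lambda$,
$$\rho(\lambda,\delta_0+\psi)-\rho(\lambda,\delta_0)=\EE_\lambda\Bigl[2\sum_{i=1}^NA_{e_i}\psi_i+\|\psi\|^2\Bigr]
\le-(\|x\|-a)^2\,\EE_\lambda\Bigl[\frac{u(Y)}{E_k(x,Y)}\Bigr]<0 .$$
So $\delta_0$ is inadmissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-minimax}]
By \eqref{moments}, $\rho(\lambda,\delta_0)=N+2S(x,\lambda)$. As
\begin{equation}\label{diam}
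\max_{\|\theta\|=1}\kappa(x,\theta)=\max_{g\in W}\|gx-x\|=\diam(Wx),
\end{equation}
the upper bound follows from Proposition \ref{prop-kernel}.

For the lower bound, first let $x=0$. We fix a smooth radial function $\chi\ne0$ with support in the unit ball and apply
\eqref{bias-int} to $\chi(./L)$. For every estimator $\delta$ this gives
$$\sup_{\|\lambda\|\le L}\rho(\lambda,\delta)\ge n-\frac4{L^2}\cdot
\frac{\int\|\nabla\chi\|^2w_k\,d\lambda}{\int\chi^2w_k\,d\lambda},$$
where the case $\rho(0,\delta)=\infty$ is trivial. Hence $\rho_1^*(0,L)\to n$.

Now assume that $W$ does not fix $x$. Choose estimators $\delta^{(L)}$ whose risk on $\{\|\lambda\|\le L\}$ is at most
$\rho_1^*(x,L)+1=O(L)$. Fix a regular unit vector $\theta$, and put $\lambda:=L\theta$. For $\alpha\in R_+$ we consider
the set
$$U_\alpha:=\bigl\{y\in\RN:\ \|y-\sigma_\alpha\lambda\|\le L^{3/4},\
\|\delta^{(L)}(y)-\sigma_\alpha\lambda\|\le L^{3/4}\bigr\}$$
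of observations which suggest the reflected drift. The points $\sigma_\alpha\theta$ are distinct, so these sets are
disjoint for large $L$. Both $\delta_0$ and $\delta^{(L)}$ have a risk $O(L)$ at $\sigma_\alpha\lambda$. Hence, by
Chebyshev's inequality,
\begin{equation}\label{cheb}
K_1^{\sigma_\alpha\lambda}(x,U_\alpha)\to1\qquad(L\to\infty).
\end{equation}
We have $\|\sigma_\alpha\lambda-\lambda\|^2=2\langle\alpha,\lambda\rangle^2$ and
$\kappa(\sigma_\alpha\lambda,\lambda)=\langle\alpha,\lambda\rangle^2$, and these numbers are of exact order $L^2$.
Moreover, $\kappa(.,\lambda)$ is Lipschitz with constant $2L$. Thus, uniformly for $y\in U_\alpha$,
$$\|\delta^{(L)}(y)-\lambda\|^2=(2+o(1))\langle\alpha,\lambda\rangle^2,$$
and, by Proposition \ref{prop-kernel} with $y$ in place of $x$,
$$k(\alpha)\frac{E_k(y,\sigma_\alpha\lambda)}{E_k(y,\lambda)}\le\gamma+\kappa(y,\lambda)
=(1+o(1))\langle\alpha,\lambda\rangle^2 .$$
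By \eqref{transition}, the last estimate means that on $U_\alpha$,
$$\frac{dK_1^\lambda(x,.)}{dK_1^{\sigma_\alpha\lambda}(x,.)}(y)
=\frac{E_k(y,\lambda)}{E_k(y,\sigma_\alpha\lambda)}\cdot\frac{E_k(x,\sigma_\alpha\lambda)}{E_k(x,\lambda)}
\ge(1-o(1))\,\frac{k(\alpha)}{\langle\alpha,\lambda\rangle^2}\cdot\frac{E_k(x,\sigma_\alpha\lambda)}{E_k(x,\lambda)} .$$
We integrate the loss over the sets $U_\alpha$ and use \eqref{cheb}. This yields
$$\rho_1^*(x,L)+1\ge\rho(\lambda,\delta^{(L)})\ge(2-o(1))\,S(x,L\theta).$$
By Proposition \ref{prop-kernel}, $\liminf_{L\to\infty}\rho_1^*(x,L)/L\ge2\kappa(x,\theta)$. As the regular unit vectors
are dense in the sphere, \eqref{diam} completes the proof.
\end{proof}

We now prepare the proof of Theorem \ref{thm-brown}. Let $\pi$ be as in the theorem. By \eqref{jensen} and the
finiteness of $m$, the measure $e^{-\|\lambda\|^2/2}d\pi(\lambda)$ has all exponential moments. So $\delta_\pi$ is well
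defined, and $m$ is smooth, positive and $W$-invariant. By \eqref{Tp},
$$\delta_\pi(y)=y+\nabla\log m(y).$$
Our assumption therefore says that $\log m$ is Lipschitz, and it implies that $\delta_\pi$ has bounded risk. Put
$$\omega(y):=\prod_{\alpha\in R_+}(1+|\langle\alpha,y\rangle|)^{2k(\alpha)},\qquad
d(y,\lambda):=\min_{g\in W}\|y-g\lambda\|,$$
and let $K$ be a Lipschitz constant of $\log(m\omega)$. The function $\omega(y)$ is comparable to the $w_k$-volume of the
ball $B(y,1)$. Below, $M$ denotes constants which may change from line to line.

As $p$ is the Dunkl heat kernel at a fixed time, we can use the lower Gaussian bound of \cite{ADH} and the upper bound of
\cite[Theorem 3.1]{DH}. They give constants $M,c>0$ with
\begin{equation}\label{heat}
p(y,\lambda)\ge\frac1{M\omega(y)}\quad\text{for }\|y-\lambda\|\le1,\qquad\quad
p(y,\lambda)\le\frac{M\,e^{-c\,d(y,\lambda)^2}}{\omega(y)\,(1+\|y-\lambda\|^2)}\quad\text{for all }y,\lambda .
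\end{equation}
We write $\EE^y$ for the expectation in $\lambda$ under the posterior distribution $p(y,\lambda)\,d\pi(\lambda)/m(y)$.

\begin{lemma}\label{lem-posterior}
For each $a\ge0$, \ $\sup_y\EE^y\bigl[(1+\|\lambda-\delta_\pi(y)\|^2)\,e^{a\,d(y,\lambda)}\bigr]<\infty$.
\end{lemma}

\begin{proof}
We may replace $\delta_\pi(y)$ by $y$. By the upper bound in \eqref{heat} and the invariance of $\pi$, the expectation is
then at most
$$\frac{M|W|}{m(y)\omega(y)}\int e^{a\|y-\lambda\|-c\|y-\lambda\|^2}\,d\pi(\lambda).$$
The lower bound in \eqref{heat} gives $\pi(B(z,1))\le M\,m(z)\omega(z)\le Me^{K\|z-y\|}m(y)\omega(y)$ for all $z$.
The claim follows by covering $\RN$ with unit balls whose centers form a lattice shifted by $y$.
\end{proof}

We also need a consequence of the Poincar\'e inequality. For each compact set $D$ in the interior of $C$ there is a
constant $M_D$ such that all Lipschitz functions $f$ which vanish on the unit ball satisfy
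\begin{equation}\label{poincare}
\int_Df^2\,dy\le M_D\int_{\RN}\|\nabla f\|^2\,m\,w_k\,dy .
\end{equation}
Indeed, $D$ lies in a bounded convex open set which meets the unit ball and on which $mw_k$ is bounded away from $0$.

\begin{proof}[Proof of Theorem \ref{thm-brown}]
Assume first that $\pi$ is recurrent. Since $w_k$ vanishes on the walls, we average the functions $j\in\mathcal J$ over
balls which are shifted into the chamber. Let
$C_1:=\{z:\langle\alpha,z\rangle\ge1\text{ for all }\alpha\in R_+\}$, and fix $v$ with $B(v,1)\subset C_1$. For
$\lambda\in C$ let $J(\lambda)$ be the Lebesgue mean of $j$ over $B(\lambda+v,1)\subset C_1$. We extend $J$ to a
$W$-invariant function $J\ge0$ with compact support. For $y\in C$ put
$$F(y):=\int_{C_1}e^{-(K+1)\|z-y\|}\,\|\nabla j(z)\|^2\,dz .$$
If $\lambda\in C$, then $d:=d(y,\lambda)=\|y-\lambda\|$. Estimating $\nabla J$ on the segment from $y$ to $\lambda$, we get
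\begin{equation}\label{J-diff}
(J(\lambda)-J(y))^2\le Md^2\int_{C_1\cap B(y,\,d+\|v\|+1)}\|\nabla j\|^2\,dz\le Me^{(K+2)\,d(y,\lambda)}F(y).
\end{equation}
By invariance, the resulting bound holds for all $\lambda\in\RN$. Here and below, $M$ does not depend on $j$.

Suppose that the finite measure $J^2\pi$ is not zero. The integral $\int\rho(\lambda,\delta)J^2d\pi$ is minimized by the
posterior mean for $J^2\pi$. With $\zeta:=\lambda-\delta_\pi(y)$, its value at $\delta_\pi$ exceeds the minimum by
$$\Delta(j):=\int_{\RN}\frac{\|\EE^y[J^2\zeta]\|^2}{\EE^y[J^2]}\,m(y)\,w_k(y)\,dy .$$
Fix $y\in C$ and put $\bar J:=(\EE^y[J^2])^{1/2}$. As $\EE^y[\zeta]=0$, the Cauchy--Schwarz inequality gives
$$\|\EE^y[J^2\zeta]\|^2=\|\EE^y[(J+\bar J)(J-\bar J)\zeta]\|^2\le4\bar J^2\;\EE^y\bigl[(J-\bar J)^2\|\zeta\|^2\bigr].$$
Moreover, $(\bar J-J(y))^2\le\EE^y[(J-J(y))^2]$ by the triangle inequality. Thus \eqref{J-diff} and Lemma
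\ref{lem-posterior} show that $\EE^y[(J-\bar J)^2\|\zeta\|^2]\le MF(y)$. The integrand of $\Delta(j)$ is $W$-invariant,
and for $z\in C_1$ we have
$$m(y)w_k(y)\le m(y)\omega(y)\le 4^{\gamma}e^{K\|z-y\|}\,m(z)w_k(z).$$
Hence, by Fubini's theorem,
\begin{equation}\label{gap}
\Delta(j)\le M\int_CF\,m\,w_k\,dy\le M\int_{\RN}\|\nabla j\|^2\,m\,w_k\,dz .
\end{equation}

Now choose $j_l\in\mathcal J$ for which the last integral tends to $0$. By \eqref{poincare} for $f=1-j_l$, the associated
functions $J_l$ tend to $1$ pointwise. If $\delta_\pi$ were dominated by some $\delta'$, then by strict convexity
$\delta'':=(\delta_\pi+\delta')/2$ would have a strictly smaller risk than $\delta_\pi$ for every $\lambda$. Fatou's
lemma and \eqref{gap} would then give the contradiction
$$0<\int\bigl(\rho(\lambda,\delta_\pi)-\rho(\lambda,\delta'')\bigr)\,d\pi(\lambda)
\le\liminf_{l\to\infty}\Delta(j_l)=0 .$$
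So $\delta_\pi$ is admissible.

Conversely, assume that the infimum in \eqref{capacity} is positive, and let $(j_l)$ be a minimizing sequence. As
$\mathcal J$ is convex, the parallelogram law shows that $\nabla j_l$ converges in $L^2(mw_k)$ to some vector field
$G\ne0$. By \eqref{poincare} we may also assume that $j_l$ converges a.e.\ to a $W$-invariant function $j_\infty$. Let
$\varphi\ge0$ be a $W$-invariant Lipschitz function with compact support. For $\epsilon>0$ we have
$\min(j_l+\epsilon\varphi,1)\in\mathcal J$, so the norm of $G+\epsilon\nabla\varphi$ in $L^2(mw_k)$ is at least that
of $G$. Hence
\begin{equation}\label{super}
\int\langle G,\nabla\varphi\rangle\,m\,w_k\,dy\ge0 .
\end{equation}
Fix $\lambda$, and put $\bar p(y):=|W|^{-1}\sum_{g\in W}p(y,g\lambda)$ and $f:=\bar p/m$. The function $f$ is
$W$-invariant. As $\log m$ is Lipschitz, $f$ and $\nabla f$ have Gaussian decay, and $m$ grows at most exponentially.
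By a radial cut-off, \eqref{super} therefore also holds for $\varphi=f/(1+j_l)$. We let $l\to\infty$ and obtain for
$\psi:=2G/(1+j_\infty)$ that
\begin{equation}\label{neg}
\int\bigl(f\|\psi\|^2-2\langle\psi,\nabla f\rangle\bigr)\,m\,w_k\,dy\le0 .
\end{equation}
The estimators $\delta_\pi$ and $\delta_\pi+\psi$ have finite risks and commute with $W$ a.e., so their risks are
constant on $W\lambda$. Furthermore, by \eqref{Tp} and the invariance of $\bar p$,
$$\frac1{|W|}\sum_{g\in W}(\delta_\pi(y)-g\lambda)\,p(y,g\lambda)=-\nabla\bar p+\bar p\,\nabla\log m=-m\nabla f .$$
Averaging over $W\lambda$, we conclude that $\rho(\lambda,\delta_\pi+\psi)-\rho(\lambda,\delta_\pi)$ is the integral in
\eqref{neg}. As $\psi\ne0$ does not depend on $\lambda$, strict convexity shows that $\delta_\pi+\psi/2$ has a strictly
smaller risk than $\delta_\pi$ for all $\lambda$.
\end{proof}

\begin{example}\label{example}
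We close with an admissible minimax estimator for $x=0$, $t=1$ and $n=N+2\gamma>2$. This includes the case $N=1$,
$k>1/2$. In analogy with Stein's harmonic prior \cite{S2} we take
$$d\pi(\lambda):=\Bigl(\int_0^\infty s^{-n/2}e^{-\|\lambda\|^2/(2s)}\,ds\Bigr)w_k(\lambda)\,d\lambda
=\text{const}\cdot\|\lambda\|^{2-n}\,w_k(\lambda)\,d\lambda .$$
The Chapman--Kolmogorov equation for the process without drift gives
$$m(y)=\int_1^\infty s^{-n/2}e^{-\|y\|^2/(2s)}\,ds .$$
For large $\|y\|$, $m(y)$ is of exact order $\|y\|^{2-n}$, and $\|\nabla m(y)\|=O(\|y\|^{1-n})$. So
$\psi:=\nabla\log m$ is bounded, and the cut-offs \eqref{cutoff}, taken with values in $[0,1]$, show that $\pi$ is
recurrent. By Theorem \ref{thm-brown}, $\delta_\pi$ is admissible. On the integrand of $m$, the operator $\dk\nabla$ acts
as $2\partial_s$. Hence $\dk\nabla m=-2e^{-\|y\|^2/2}$, and Lemma \ref{lem-stein} yields
$$\rho(\lambda,\delta_\pi)=n-\EE_\lambda\Bigl[\frac{4e^{-\|Y\|^2/2}}{m(Y)}+\|\psi(Y)\|^2\Bigr]<n\qquad(\lambda\in\RN).$$
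By Theorem \ref{thm-minimax}, $\delta_\pi$ is also minimax.
\end{example}

\begin{thebibliography}{ADH}

\bibitem[ADH]{ADH} J.-P. Anker, J. Dziuba\'nski, A. Hejna, Harmonic functions, conjugate harmonic functions and the Hardy
space $H^1$ in the rational Dunkl setting. J. Fourier Anal. Appl. 25 (2019), 2356--2418.

\bibitem[Bl]{Bl} C.R. Blyth, On minimax statistical decision procedures and their admissibility.
Ann. Math. Statist. 22 (1951), 22--42.

\bibitem[Br]{Br} L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
Ann. Math. Statist. 42 (1971), 855--903.

\bibitem[BL]{BL} L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional
estimation. Ann. Statist. 24 (1996), 2524--2535.

\bibitem[DH]{DH} J. Dziuba\'nski, A. Hejna, Remark on atomic decompositions for the Hardy space $H^1$ in the rational
Dunkl setting. Studia Math. 251 (2020), 89--110.

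\bibitem[GR]{GR} L. Gallardo, C. Rejeb, Support properties of the intertwining and the mean value operators in Dunkl
theory. Proc. Amer. Math. Soc. 146 (2018), 145--152.

\bibitem[HL]{HL} J.L. Hodges, E.L. Lehmann, Some applications of the Cram\'er--Rao inequality.
In: Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 13--22.

\bibitem[JS]{JS} W. James, C. Stein, Estimation with quadratic loss.
In: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 361--379.

\bibitem[MS]{MS} T. Matsuda, W.E. Strawderman, Estimation under matrix quadratic loss and matrix superharmonicity.
Biometrika 109 (2022), 503--519.

\bibitem[RiV]{RiV} J. Richter, M. Voit, Some freezing limits for Bessel functions and Bessel processes with drift of type
$B_N$. Preprint 2026, arXiv:2609.21071.

\bibitem[R1]{R1} M. R\"osler, Positivity of Dunkl's intertwining operator. Duke Math. J. 98 (1999), 445--463.

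\bibitem[R2]{R2} M. R\"osler, Dunkl operators: Theory and applications. In: Orthogonal polynomials and special functions,
Lecture Notes in Math. 1817, Springer, 2003, pp. 93--135.

\bibitem[RV]{RV} M. R\"osler, M. Voit, Markov processes related with Dunkl operators.
Adv. Appl. Math. 21 (1998), 575--643.

\bibitem[S1]{S1} C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution.
In: Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 1, 1956, pp. 197--206.

\bibitem[S2]{S2} C. Stein, Estimation of the mean of a multivariate normal distribution.
Ann. Statist. 9 (1981), 1135--1151.

\bibitem[V1]{V1} M. Voit, Bessel and Dunkl processes with drift. Preprint 2025, arXiv:2512.10625.

\bibitem[V2]{V2} M. Voit, A central limit theorem for Bessel and Dunkl processes with drift.
Preprint 2026, arXiv:2609.10040.

\end{thebibliography}

\end{document}
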